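# Which penalties allow the updating of a Gaussian graphical model to accumulate information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model can be updated by fitting each new study under a penalty centered at the previous precision estimate. The ridge penalty is the established choice, and the lasso has been proposed as a substitute. We study this choice for independent studies of a common law and size. In fixed dimension, a prespecified sequence of even, convex, elementwise penalties is consistent for every precision matrix only if it is a ridge penalty on average over time. Under a uniform growth condition on the penalties, this property is also sufficient. The criterion excludes the lasso and all nonquadratic bridge penalties. Under the usual step size conditions, the latter produce persistent spurious edges in weakly correlated chains. In high dimension, data-driven tuning does not rescue the lasso. For well-conditioned models on graphs of polynomial growth, and an initial target that is wrong in many rows, no choice of penalty parameters improves on the error rate of a single study. This holds for a number of studies up to a fixed power of the study size and the dimension.

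*AMS subject classifications:* primary 62H12; secondary 62J07, 62L20.

*Keywords:* Conditional independence graph; Inverse covariance; Lasso; Ridge penalty; Stochastic approximation; Transfer learning.

## 1. Introduction

Data on a molecular network often arrive as a series of small studies. Van Wieringen, Stam, Peeters and van de Wiel [17] proposed to learn from such a series by targeted penalized estimation, in which each study is analyzed with a ridge penalty centered at the preceding estimate. They argued that this procedure is consistent for suitable penalty parameters. They also suggested that the targeted lasso of [15] may take the place of the ridge. The lasso is attractive here because it alters only those elements of the precision matrix that the new study contradicts.

The suggestion raises a general question: which penalties allow information to accumulate over studies? Let $\mathbf S_1,\mathbf S_2,\ldots$ be independent sample covariance matrices, each of the form $n^{-1}\sum_{i=1}^n\mathbf Y_i\mathbf Y_i^\top$ with independent $\mathbf Y_i\sim\mathcal N(\mathbf 0_p,\boldsymbol\Sigma)$. Write $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Starting from a symmetric target $\widehat{\boldsymbol\Omega}_0=\mathbf T$, define

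$$
\widehat{\boldsymbol\Omega}_k=\arg\min_{\boldsymbol\Theta\succ0}\Big\{\operatorname{tr}(\mathbf S_k\boldsymbol\Theta)-\log|\boldsymbol\Theta|+\sum_{i,j=1}^p\pi_k\big[(\boldsymbol\Theta-\widehat{\boldsymbol\Omega}_{k-1})_{ij}\big]\Big\},\qquad \widehat{\boldsymbol\Sigma}_k=\widehat{\boldsymbol\Omega}_k^{-1}.\tag{1}
$$

Throughout, each penalty $\pi_k:\mathbb R\to[0,\infty)$ is convex, even, and zero only at the origin. The minimizer then exists and is unique. Both the size and the shape of the penalty may change with $k$. Ridge updating has $\pi_k(h)=\lambda_kh^2/2$, and lasso updating has $\pi_k(h)=\lambda_k|h|$.

We prove three results.

- Theorem 1 concerns fixed $n,p\ge2$ and nonrandom penalties. Consistency for every $\boldsymbol\Omega$ forces the penalties to be ridge on average. Under a growth condition the converse holds too.
- Theorem 2 shows that the failure of bridge penalties affects the graph itself. For a weakly correlated chain, the limit of the estimates contains an edge that does not exist.
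- Theorem 3 concerns the lasso in high dimension, for well-conditioned models on graphs of polynomial growth. Over a polynomial range of numbers of studies, an estimate that beats the single-study error rate must coincide with the initial target outside a small set of rows. This covers cross-validation, and even tuning with knowledge of the truth.

All proofs are in Section 6.

### 1.1. Related work

Ridge updating was carried over to regression in [16]. It is a stochastic proximal point method, for which sufficient conditions for convergence are well developed [1,3,14]. Our concern is with necessary conditions, and with penalties of arbitrary shape.

Nonlinear transformations of stochastic gradients are known to cause bias for suitably constructed noise laws [9]. Likewise, a loss that depends only on the residual and elicits the mean of *every* distribution is quadratic [12]. Neither fact settles the present question. Here the noise is confined to the Wishart family with one fixed $n$, the update is implicit, and the biases of successive penalties may cancel.

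A single transfer step with an $\ell_1$-penalized correction is known to be effective when the target errs in few elements [2,11,13]. Theorem 3 shows that the benefit does not compound when such a step is repeated as in (1). A recent study of continual lasso regression [7] finds a persistent error from passing on a penalized estimate, and repairs it so as to recover the pooled lasso. Its aim is sparsity of the parameter, whereas the lasso in (1) imposes sparsity on the update.

## 2. Updating

Write $\|\cdot\|_{\max}$ for the largest absolute element of a matrix and $\|\cdot\|_2$ for the spectral norm. With $\boldsymbol\Delta_k=\widehat{\boldsymbol\Omega}_k-\widehat{\boldsymbol\Omega}_{k-1}$, the estimating equation of (1) is

$$
(\widehat{\boldsymbol\Sigma}_k-\mathbf S_k)_e\in\partial\pi_k[(\boldsymbol\Delta_k)_e]\qquad\text{for every element }e=(i,j).\tag{2}
$$

A residual $x$ thus produces a step of size

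$$
\psi_k(x)=\sup\{h\ge0:\pi_k'(h-)\le x\}\in[0,\infty],\qquad x\ge0,
$$

where $\pi_k'(h-)$ is the left derivative. We extend $\psi_k$ to an odd function and call it the *response* of the penalty. The ridge response is $x/\lambda_k$. The lasso response is zero on $[0,\lambda_k)$ and infinite thereafter.

Let $\bar\psi_k$ be $\psi_k$ clipped to $[-1,1]$, and put $a_k=\bar\psi_k(1)$. A *window* $J$ is a finite set of consecutive positive integers. Define

$$
\Psi_J=\sum_{k\in J}\bar\psi_k,\qquad a_J=\sum_{k\in J}a_k,\qquad \mathcal J_j=\{\text{windows }J\subset[j,\infty):a_J\le1\}.
$$

The penalties are *ridge on average* if the following three conditions hold.

- **(R1)** $a_k\to0$ and $\sum_ka_k=\infty$.
- **(R2)** For every $x>0$, $\ \sup_{J\in\mathcal J_j}|\Psi_J(x)-a_Jx|\to0$ as $j\to\infty$.
- **(R3)** For every $t>0$, $\ \sup_{J\in\mathcal J_1}\sup_{x>0}e^{-tx}\Psi_J(x)<\infty$.

Condition (R1) is the usual step size condition, and (R3) limits the reaction to extreme residuals. Condition (R2) restricts the shape: the cumulative response over a window must become linear. For sufficiency we also use a growth condition.

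- **(G)** There are $c_0>0$ and $q_0>1$ such that $\pi_k(h)\ge c_0|h|^{q_0}$ for all $|h|\ge1$ and all $k$.

We call the scheme *consistent* if $\widehat{\boldsymbol\Omega}_k\to\boldsymbol\Omega$ in probability for every $\boldsymbol\Omega\succ0$.

**Theorem 1** (*Characterization of consistency*). *Fix $n,p\ge2$, and let the initial target and the penalties be nonrandom.*

*(i) If scheme (1) is consistent, then the penalties are ridge on average.*

*(ii) If the penalties are ridge on average and satisfy (G), then scheme (1) is consistent.*

Part (i) needs no smoothness, homogeneity or growth assumption. Under (G), consistency is a property of the penalties alone and does not depend on $n$, $p$ or $\mathbf T$.

**Corollary 1** (*Standard penalties*). *Adopt the setting of Theorem 1.*

*(i) If $\liminf_k\pi_k'(0+)>0$, the scheme is not consistent.*

*(ii) Let $\pi_k=\lambda_k\pi$ with $\lambda_k>0$, where $\pi(h)\sim c|h|^q$ as $h\to0$ for some $c>0$ and $q\ge1$. If $q\ne2$, no sequence $\{\lambda_k\}$ gives consistency. If $q=2$ and (G) holds, the scheme is consistent if and only if $\lambda_k\to\infty$ and $\sum_k\lambda_k^{-1}=\infty$.*

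The quantity $\pi_k'(0+)$ is the selection threshold: smaller residuals leave an element unchanged. Part (i) therefore also excludes the elastic net whenever its lasso parameter stays away from zero.

The averaging in (R2) cannot be omitted. For $x\ge0$, take $\psi_k(x)=(x-1)_+/k$ for odd $k$ and $\psi_k(x)=[x+\min(x,1)]/k$ for even $k$. Neither response is linear, yet (R1)–(R3) and (G) hold.

An inconsistent estimator could still have the correct zero pattern. The next result rules this out for bridge penalties.

**Theorem 2** (*Spurious edges, bridge*). *Let $n\ge2$, $p\ge3$ and $\pi_k(h)=\lambda_k|h|^q/q$, with $q>1$ and $q\neq2$. Let $\mathbf T$ and the $\lambda_k$ be nonrandom, with $\lambda_k\to\infty$ and $\sum_k\lambda_k^{-1/(q-1)}=\infty$. Suppose $\Sigma_{ij}=r^{|i-j|}$, so that the graph is a chain. For every sufficiently small $r>0$, the estimates $\widehat{\boldsymbol\Omega}_k$ converge in probability to a nonrandom matrix $\boldsymbol\Omega^*$ with $\Omega^*_{13}\ne0=\Omega_{13}$.*

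We now turn to high dimension. Let $\mathcal M(\kappa,\beta,d)$ consist of the precision matrices with eigenvalues in $[\kappa^{-1},\kappa]$ whose graph has at most $\beta(1+x)^d$ nodes in every ball of radius $x\ge0$. The case $d=0$ describes networks whose components have bounded size. Banded matrices have $d=1$, and lattices have $d$ equal to their dimension.

**Theorem 3** (*Lack of accumulation, lasso*). *Fix $\kappa>1$, $\beta\ge1$, $d\ge0$ and $\delta\in(0,1)$. There are $c>0$ and $p_0$, depending only on these constants, with the following property. Let $p\ge p_0$, $\boldsymbol\Omega\in\mathcal M(\kappa,\beta,d)$ and $\pi_k(h)=\lambda_k|h|$. For $K$ studies put*

$$
L=\log(pK),\qquad \varepsilon=\frac{c\log p}{\sqrt{nL}},
$$

*and consider the implication*

$$
\|\widehat{\boldsymbol\Sigma}_K-\boldsymbol\Sigma\|_{\max}\le\varepsilon\quad\Longrightarrow\quad\widehat{\boldsymbol\Omega}_K\text{ and }\mathbf T\text{ differ in at most }m\text{ rows}.\tag{3}
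$$

*(i) Suppose $m=p^\delta K^{1+d}\le\sqrt{n/L}$. With probability at least $1-3p^{-\delta/4}$, (3) holds simultaneously for all $\mathbf T$ and all $\lambda_1,\ldots,\lambda_K>0$.*

*(ii) Suppose $d=0$, $m=p^\delta\le\sqrt{n/L}$, and the $\lambda_k>0$ are nonrandom. With probability at least $1-3p^{-\delta/4}$, (3) holds for all $\mathbf T$.*

**Corollary 2** (*Error bounds, lasso*). *The following hold on the event in either part of Theorem 3.*

*(i) If more than $m$ rows of $\mathbf T-\boldsymbol\Omega$ have Euclidean norm above $\varepsilon/(2\kappa^2)$, then $\|\widehat{\boldsymbol\Omega}_K-\boldsymbol\Omega\|_2>\varepsilon/(2\kappa^2)$.*

*(ii) If $\mathbf T$ is diagonal, and more than $m$ rows of $\boldsymbol\Sigma$ have an off-diagonal element above $\varepsilon$ in absolute value, then $\|\widehat{\boldsymbol\Sigma}_K-\boldsymbol\Sigma\|_{\max}>\varepsilon$.*

For comparison, the pooled data give the rate $\sqrt{\log p/(nK)}$ in both losses, through the estimator of [4] and the sample covariance matrix, respectively. In Theorem 3(i) with $m<p$, the bound $\varepsilon$ is of order $\sqrt{\log p/n}$. Thus $K$ studies are worth only a bounded number of studies, however the lasso is tuned. In Theorem 3(ii), which permits $\log K$ to be a power of $n$, they are worth $O(1+\log K/\log p)$ studies.

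The banded precision matrix in the simulations of [17] has eigenvalues in $[0.2,2.6]$. For large $p$, Theorem 3(i) and Corollary 2(i) apply to it with $d=1$, for both the zero and the identity target.

## 3. Why the penalty matters

### 3.1. The penalty as a loss

Let $\pi_k^*$ be the convex conjugate of $\pi_k$. Equation (2) is also the optimality condition of

$$
\widehat{\boldsymbol\Sigma}_k=\arg\min_{\mathbf C\succ0}\Big\{\sum_e\pi_k^*[(\mathbf C-\mathbf S_k)_e]+\operatorname{tr}(\mathbf C\widehat{\boldsymbol\Omega}_{k-1})-\log|\mathbf C|\Big\}.
$$

This is the familiar duality of nonquadratic proximal methods [6]. In this form the data enter only through the conjugate penalty, and the likelihood serves to keep successive estimates close. The penalty therefore determines what is estimated in the long run. The ridge leads to the mean of the sample covariances, and a bridge penalty leads to another center of their skewed distribution.

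### 3.2. Reading the updates backwards

After a lasso update, every element of $\widehat{\boldsymbol\Sigma}_k$ is within $\lambda_k$ of that of $\mathbf S_k$. If the updated estimate is accurate, $\lambda_k$ must be nearly as large as the largest sampling error in $\mathbf S_k$. Only the few elements with nearly maximal error can then have been updated. The preceding estimate was therefore already accurate almost everywhere. The proof of Theorem 3 repeats this argument until it reaches the initial target.

## 4. Practical complications

### 4.1. Data-driven penalty parameters

Theorem 1 does not cover penalties chosen from the data. In dimension one, the choice $\lambda_k=\frac{k}{k+1}|S_k-\widehat\Sigma_{k-1}|$ even turns lasso updating from a positive target into a running mean. Theorem 3(i) shows that this device has no high-dimensional counterpart within the stated range of $K$.

### 4.2. Retaining the lasso

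The lasso can be retained if more than the last estimate is passed on. Replace $\mathbf S_k$ in (1) by the running average $\bar{\mathbf S}_k$. Then (2) gives $\|\widehat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma\|_{\max}\le\lambda_k+\|\bar{\mathbf S}_k-\boldsymbol\Sigma\|_{\max}$. Taking $\lambda_k$ of order $\sqrt{\log p/(nk)}$ yields the pooled rate in this norm.

## 5. Conclusion and discussion

In a single study, the shape of a penalty expresses a belief about the parameter. Under repeated updating it determines the estimand. Among the prespecified penalties considered here, only those that are ridge on average estimate every Gaussian graphical model consistently. This supports the strategy of [17] to update with the ridge and select edges afterwards, and it speaks against the proposed lasso substitute.

Several questions remain open. We have not treated nonconvex penalties, or penalties that couple elements. We do not know whether (G) can be removed from Theorem 1(ii). Nor do we claim that the ranges of $K$ in Theorem 3 are optimal, or that its restriction on the graph is necessary.

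## 6. Proofs

Put $\mathbf X_k=\mathbf S_k-\boldsymbol\Sigma$, and let $\mathbf X$ be a generic copy. The variable $\|\mathbf X\|_{\max}$ has a finite exponential moment of some positive order. By (2) and the monotonicity of subdifferentials,

$$
\|\widehat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma\|_{\max}<z\quad\Longrightarrow\quad\psi_k(X_{k,e}-z)\le-\Delta_{k,e}\le\psi_k(X_{k,e}+z).\tag{4}
$$

Define $U_k=\bar\psi_k(\|\mathbf X_k\|_{\max}+1)$ and $A_{\boldsymbol\Sigma}(J)=\sum_{k\in J}\mathbb EU_k$. The proof of Theorem 1(i) rests on two lemmas.

**Lemma 1.** *Suppose $\widehat{\boldsymbol\Omega}_k\to\boldsymbol\Omega$ in probability. Let $J_\nu$ be windows with $\min J_\nu\to\infty$ and $\sup_\nu A_{\boldsymbol\Sigma}(J_\nu)<\infty$. For every element $e$ and every $z\in(0,1]$,*

$$
\limsup_\nu\mathbb E\Psi_{J_\nu}(X_e-z)\le0\le\liminf_\nu\mathbb E\Psi_{J_\nu}(X_e+z).
$$

**Proof.** Write $b_k=\|\widehat{\boldsymbol\Omega}_k-\boldsymbol\Omega\|_{\max}$. Take $\eta\in(0,1)$ so small that $b_k\le2\eta$ implies $\|\widehat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma\|_{\max}<1$. If $b_i\le2\eta$ and $U_i<1$, then (4) gives $b_{i-1}\le b_i+U_i$. By backward induction, for $k\le k'$,

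$$
b_{k'}\le\eta\ \text{ and }\sum_{k<i\le k'}U_i<\eta\quad\Longrightarrow\quad b_k\le2\eta.\tag{5}
$$

Write $J_\nu=(j,l]$ and $R_k=\sum_{k<i\le l}U_i$. Call $k\in[j,l]$ a checkpoint if $k=l$ or $\lfloor R_k/\eta\rfloor>\lfloor R_{k+1}/\eta\rfloor$. Whether $k$ is a checkpoint depends only on later studies, so it is independent of $b_k$. There are at most $1+R_j/\eta$ checkpoints. Hence

$$
P(b_k>\eta\text{ at some checkpoint})\le[1+A_{\boldsymbol\Sigma}(J_\nu)/\eta]\sup_{k\ge j}P(b_k>\eta)\to0.
$$

If $k'$ is the first checkpoint at or after $k$, then $R_k-R_{k'}<\eta$. Since $\eta$ can be arbitrarily small, (5) yields $\max_{j\le k\le l}b_k\to0$ in probability.

With probability tending to one, (4) therefore applies throughout the window, and all $|\Delta_{k,e}|\le1$. Clipping and summing gives

$$
Y_\nu:=\sum_{k\in J_\nu}\bar\psi_k(X_{k,e}-z)\le(\widehat{\boldsymbol\Omega}_j-\widehat{\boldsymbol\Omega}_l)_e.
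$$

Thus $(Y_\nu)_+\to0$ in probability. Also $|Y_\nu|\le\sum_{k\in J_\nu}U_k$, so $\mathbb EY_\nu^2\le A_{\boldsymbol\Sigma}(J_\nu)+A_{\boldsymbol\Sigma}(J_\nu)^2$. Uniform integrability gives the first inequality. The second follows in the same way. □

**Lemma 2.** *Let $n,p\ge2$. Let $\Psi$ be odd and nondecreasing, with $|\Psi(x)|\le C_te^{t|x|}$ for every $t>0$. If $\mathbb E\Psi(X_{12})=0$ for every $\boldsymbol\Sigma\succ0$, then $\Psi$ is linear.*

**Proof.** Take $\Sigma_{11}=1$, $\Sigma_{12}=r$ and $\Sigma_{22}=r^2+n\tau$, with $\tau>0$. Then $X_{12}$ has the law of $r(W-1)+\sqrt{\tau W}Z$, where $W\sim\chi_n^2/n$ and $Z\sim\mathcal N(0,1)$ are independent. Put $G(\mu,w)=\mathbb E\Psi(\mu+\sqrt wZ)$. For every $t>0$,

$$
\partial_\mu G(\mu,w)=w^{-1/2}\,\mathbb E[Z\Psi(\mu+\sqrt wZ)],\qquad|\partial_\mu G(\mu,w)|\le C'_tw^{-1/2}e^{t|\mu|+t^2w}.\tag{6}
$$

Write $g(w)=\partial_\mu G(0,w)$. Because $n\ge2$, the bound in (6) permits differentiation of $\mathbb EG(r(W-1),\tau W)=0$ at $r=0$. This gives $\mathbb E[(W-1)g(\tau W)]=0$ for every $\tau>0$. Differentiating the gamma density of $\tau W$, we obtain

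$$
\frac{d}{d\tau}\mathbb Eg(\tau W)=\frac n{2\tau}\mathbb E[(W-1)g(\tau W)]=0.
$$

So $\mathbb Eg(\tau W)$ equals a constant $\gamma$. Uniqueness of Laplace transforms and continuity give $g\equiv\gamma$.

Consequently, the even function $x[\Psi(x)-\gamma x]$ has mean zero under $\mathcal N(0,w)$ for every $w>0$. Uniqueness of Laplace transforms, now in the variable $x^2$, shows that it vanishes almost everywhere. By monotonicity, $\Psi(x)=\gamma x$ everywhere. □

**Proof of Theorem 1(i).** *Condition (R3).* Take $\boldsymbol\Sigma=\sigma\mathbf I$ and $z=\min(\sigma,1)$. Then $\|\mathbf X\|_{\max}\le\max_iX_{ii}+2\sigma$. A fixed shift changes a gamma tail probability by at most a constant factor. Hence

$$
P(\|\mathbf X\|_{\max}+1>x)\le C_\sigma P(X_{11}-z>x),\qquad x\ge0.
$$

Since $X_{11}-z\ge-2\sigma$, every window satisfies

$$
\mathbb E\Psi_J(X_{11}-z)\ge A_{\sigma\mathbf I}(J)/C_\sigma-\Psi_J(2\sigma).
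$$

By Lemma 1, there is $j_\sigma$ such that every window beyond $j_\sigma$ with $1\le A_{\sigma\mathbf I}(J)\le2$ has $\Psi_J(2\sigma)\ge1/(2C_\sigma)$. As $\mathbb EU_k\le1$, the part of any window beyond $j_\sigma$ can be cut into such pieces and a remainder with $A_{\sigma\mathbf I}<1$. Therefore, for all windows and all $x>0$,

$$
\Psi_J(x)P(X_{11}\ge x)\le A_{\sigma\mathbf I}(J)\le j_\sigma+1+4C_\sigma\Psi_J(2\sigma).\tag{7}
$$

Taking $\sigma=1/2$ shows that $\sup_{J\in\mathcal J_1}\Psi_J(x)<\infty$ for each $x$. The right side of (7) is then bounded on $\mathcal J_1$ for every $\sigma$. Since $P(X_{11}\ge x)\ge e^{-n(1+x/\sigma)/2}$ and $\sigma$ is arbitrary, (R3) follows. In particular, $A_{\boldsymbol\Sigma}$ is bounded on $\mathcal J_1$ for every $\boldsymbol\Sigma$.

*Condition (R2).* Take any $J_\nu\in\mathcal J_\nu$. By (R3) and Helly's selection theorem, every subsequence of $\Psi_{J_\nu}$ has a further subsequence that converges pointwise. Its limit $\Psi$ is odd, nondecreasing and of subexponential growth. Lemma 1 and dominated convergence give

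$$
\mathbb E\Psi(X_{12}-z)\le0\le\mathbb E\Psi(X_{12}+z)
$$

for all $\boldsymbol\Sigma$ and all $z\in(0,1]$. The law of $X_{12}$ has no atoms, so letting $z\downarrow0$ gives $\mathbb E\Psi(X_{12})=0$. By Lemma 2, $\Psi(x)=\Psi(1)x$. As $\Psi_{J_\nu}(1)=a_{J_\nu}$, this proves (R2).

*Condition (R1).* Applying (R2) to singletons gives $x\limsup_ka_k\le1$ for every $x>0$. Hence $a_k\to0$.

Suppose $\sum_ka_k<\infty$. Then all sufficiently late windows belong to $\mathcal J_1$, so $\sum_k\mathbb EU_k<\infty$ for every $\boldsymbol\Sigma$. Fix a small $\eta$. For all large $j$, the event $\{\sum_{k>j}U_k<\eta\}$ has positive probability. A subsequence of $b_k$ tends to zero almost surely, so (5) shows that $b_j\le2\eta$ almost surely on this event. The event is independent of $b_j$, and hence $P(b_j\le2\eta)=1$.

Apply this to two distinct precision matrices, with $4\eta$ smaller than their distance and with a common large $j$. The two laws of the first $j$ studies are equivalent, which gives a contradiction. □

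The next lemma serves both Theorem 1(ii) and Theorem 2. It adapts the standard averaging method of stochastic approximation [10].

**Lemma 3.** *Let the target and penalties be nonrandom. Assume (G), (R1), (R3), and (R2) with $a_Jx$ replaced by $a_Jx^s$ for some $s>0$. Put $\Phi(x)=|x|^{s+1}/(s+1)$, and let $\Sigma^*_e$ minimize $y\mapsto\mathbb E\Phi(y-S_{1,e})$. If $\boldsymbol\Sigma^*\succ0$, then $\widehat{\boldsymbol\Sigma}_k\to\boldsymbol\Sigma^*$ in probability.*

**Proof.** In this proof put $\mathbf X_k=\mathbf S_k-\boldsymbol\Sigma^*$ and $\mathbf E_k=\widehat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma^*$. Relation (4) holds with this centering too. Let $\phi_k(x)=\pi_k^*(x)=\int_0^x\psi_k$. For a matrix $\mathbf H$ write $\phi_k[\mathbf H]=\sum_e\phi_k(H_e)$, and define $\Phi[\mathbf H]$ likewise. Set

$$
V_k=\operatorname{tr}(\boldsymbol\Sigma^*\widehat{\boldsymbol\Omega}_k)-\log|\boldsymbol\Sigma^*\widehat{\boldsymbol\Omega}_k|-p\ge0.
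$$

It suffices to show that $V_k\to0$ in probability. By (2), $\Delta_{k,e}\in\partial\phi_k(E_{k,e}-X_{k,e})$. Convexity gives, for $k\ge2$,

$$
V_k-V_{k-1}\le-\operatorname{tr}(\mathb  f{E}_k\boldsymbol\Delta_k)\le\phi_k[\mathbf X_k]-\phi_k[\mathbf E_k-\mathbf X_k].\tag{8}
$$

*Averaging.* By (G), $\psi_k(x)\le\max\{1,(x/c_0)^{1/(q_0-1)}\}\bar\psi_k(x)$ for $x\ge0$. Also $\psi_k(x)\to0$ for each $x$, by (R1) and the assumed form of (R2). Thus clipping may be removed from (R2) and (R3). Integration gives

$$
\sup_{J\in\mathcal J_j}\Big|\sum_{k\in J}\phi_k(x)-a_J\Phi(x)\Big|\to0,\qquad\sup_{J\in\mathcal J_1}\sum_{k\in J}\phi_k(x)\le C_te^{t|x|}\quad(t>0).
$$

Let $J_\nu\in\mathcal J_1$ with $\min J_\nu\to\infty$, and let $|f(\mathbf X)|\le C(1+\|\mathbf X\|_{\max})$. Dominated convergence shows that $\sum_{k\in J_\nu}\mathbb E\phi_k(f(\mathbf X))^2\to0$. It also identifies the means. By Kolmogorov's maximal inequality,

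$$
\max_{J\subset J_\nu}\Big|\sum_{k\in J}\phi_k(f(\mathbf X_k))-a_J\mathbb E\Phi(f(\mathbf X))\Big|\to0\quad\text{in probability},\tag{9}
$$

where the maximum runs over subwindows.

*Descent.* Fix $\eta>0$. Choose $\eta_1>0$ such that $\|\mathbf E_k\|_{\max}<\eta_1$ implies $V_k\le\eta$. Choose $R>\eta_1$ such that

$$
\mathbb E\Phi\big((R-\|\mathbf X\|_{\max})_+\big)\ge\mathbb E\Phi[\mathbf X]+1.\tag{10}
$$

The function $\mathbf E\mapsto\mathbb E\Phi[\mathbf E-\mathbf X]$ has its unique minimum at zero. By compactness, there are $\gamma,\zeta\in(0,1)$ such that

$$
\sum_e\mathbb E\Phi\big((|E_e-X_e|-2\zeta)_+\big)\ge\mathbb E\Phi[\mathbf X]+\gamma\quad\text{whenever }\eta_1\le\|\mathbf E\|_{\max}\le R.\tag{11}
$$

Fix a finite $\zeta$-net of this set of matrices. For a small $\alpha>0$, partition all sufficiently large integers into consecutive windows $J_\nu=(l_{\nu-1},l_\nu]$ with $\alpha\le a_{J_\nu}\le2\alpha$. Put $Z_\nu=\sum_{k\in J_\nu}\phi_k[\mathbf X_k]$.

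We use (9) for finitely many functions $f$: the elements of $\mathbf X$, the function $\|\mathbf X\|_{\max}+R+3$, the function in (10), and those in (11) for $\mathbf E$ in the net. Let $\mathcal A_\nu$ be the event that the corresponding maxima in (9) sum to at most $\gamma\alpha/4$. It depends only on the studies in $J_\nu$, and $P(\mathcal A_\nu)\to1$. For small $\alpha$, it implies $Z_\nu\le\eta$. We claim that it also implies

$$
V_{l_\nu}\le\max\{2\eta,\ V_{l_{\nu-1}}-\omega\},\qquad\omega=\gamma\alpha/2.\tag{12}
$$

Let $k^*$ be the last index in $J_\nu$ with $\|\mathbf E_{k^*}\|_{\max}\le R$. If there is none, (12) follows from (8) and (10). If $\|\mathbf E_{k^*}\|_{\max}<\eta_1$, then $V_{l_\nu}\le\eta+Z_\nu\le2\eta$.

In the remaining case we argue backwards from $k^*$. While $\|\mathbf E_k\|_{\max}\le R+1$, relation (4) gives

$$
\|\boldsymbol\Delta_k\|_{\max}\le\psi_k(\|\mathbf X_k\|_{\max}+R+2)\le\phi_k(\|\mathbf X_k\|_{\max}+R+3).
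$$

On $\mathcal A_\nu$ these bounds sum to at most $C\alpha$, with $C$ independent of $\alpha$. Matrix inversion is uniformly Lipschitz near matrices with bounded inverse. For small $\alpha$, backward induction thus gives $\|\mathbf E_k-\mathbf E_{k^*}\|_{\max}\le\zeta$ on $(l_{\nu-1},k^*]$. All these $\mathbf E_k$ lie within $2\zeta$ of a single net point. Sum (8), using (11) up to $k^*$ and (10) afterwards. This proves (12).

*Conclusion.* Put $Q_\nu=(V_{l_\nu}-2\eta)_+$ and $\xi_\nu=(Z_\nu+\omega)1_{\mathcal A_\nu^c}$. By (8) and (12),

$$
Q_\nu\le(Q_{\nu-1}+\xi_\nu-\omega)_+.
$$

The $\xi_\nu$ are independent. The sums $\sum_{k\in J_\nu}\mathbb E\phi_k[\mathbf X]^i$ are bounded in $\nu$ for $i=1,\ldots,4$. Hence $\mathbb EZ_\nu^4$ is bounded, and $\mathbb E\xi_\nu^2\to0$. Iterating from an index $\nu_0$ gives

$$
P(Q_\nu>0)\le P\Big(Q_{\nu_0}>\frac{\omega(\nu-\nu_0)}2\Big)+P\Big(\max_{1\le t\le\nu-\nu_0}\frac1t\sum_{i=\nu-t+1}^{\nu}\xi_i>\frac\omega2\Big).
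$$

The first term vanishes as $\nu\to\infty$. For large $\nu_0$ we have $\mathbb E\xi_i\le\omega/4$ for $i>\nu_0$. The Hájek–Rényi inequality then bounds the second term by $32\omega^{-2}\sup_{i>\nu_0}\mathbb E\xi_i^2$. Thus $P(Q_\nu>0)\to0$. Finally, $V_k\le V_{l_{\nu-1}}+Z_\nu$ for $k\in J_\nu$, so $P(V_k>3\eta)\to0$. □

**Proof of Theorem 1(ii).** Apply Lemma 3 with $s=1$, for which $\boldsymbol\Sigma^*=\boldsymbol\Sigma$. □

**Proof of Corollary 1.** Under (R1) there are arbitrarily late windows with $a_J\in[1/2,1]$. In case (i), some $x>0$ has $\psi_k(x)=0$ for all large $k$. This contradicts (R2).

In case (ii), $\psi_k(x)=\psi(x/\lambda_k)$, where $\psi$ is the response of $\pi$. Consistency implies $\psi_k(x)\to0$ for all $x$, and hence $\lambda_k\to\infty$. Part (i) now excludes $q=1$. For $q>1$, convexity gives $\psi(y)\sim[y/(cq)]^{1/(q-1)}$ as $y\downarrow0$. So $\psi_k(x)/a_k\to x^{1/(q-1)}$, and (R2) forces $q=2$.

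For $q=2$, the stated conditions on $\lambda_k$ are equivalent to (R1), and they imply (R2). Under (G) they also give $\psi_k(x)\le Ca_k(x+x^b)$ for some $b\ge1$ and all large $k$, which implies (R3). □

**Proof of Theorem 2.** Put $s=1/(q-1)\neq1$ and $\Psi(x)=\operatorname{sign}(x)|x|^s$. Then $\psi_k=\lambda_k^{-s}\Psi$, so the penalties satisfy the conditions of Lemma 3. With $W$ and $Z$ as in Lemma 2, we have $\Sigma^*_{ij}=f(\Sigma_{ij})$, where $f(r)$ solves

$$
\mathbb E\Psi\big(rW+\sqrt{(1-r^2)W/n}\,Z-f(r)\big)=0.
$$

Here $f(0)=0$ and $f(1)>0$. Divide the argument by $\sqrt{1-r^2}$ and apply the implicit function theorem, using (6). Since $g(w)$ is now proportional to $w^{(s-1)/2}$,

$$
f'(0)=\frac{\mathbb EW^{(s+1)/2}}{\mathbb EW^{(s-1)/2}}=1+\frac{s-1}n>0.
$$

We show that $f(1)\ne f'(0)$. Put $b=(n+s-1)/2$. The substitution $W=f'(0)e^y$ shows that $\mathbb E\Psi(W-f'(0))$ is a positive multiple of

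$$
\int_0^\infty\sinh^s(y/2)\,H(y)\,dy,\qquad H(y)=e^{-b\cosh y}\sinh\big[(b+\tfrac12)y-b\sinh y\big].
$$

The expression in square brackets is strictly concave on $(0,\infty)$. It starts at zero with positive slope and tends to $-\infty$. Thus $H$ changes sign exactly once. With the same $b$, the integral $\int_0^\infty\sinh(y/2)H(y)\,dy$ is a multiple of $\int_{\mathbb R}(e^y-1)e^{by-be^y}dy=0$. As $\sinh^{s-1}(y/2)$ is strictly monotone, the displayed integral is nonzero. Hence $f(1)\neq f'(0)$.

For small $r$, the matrix $\boldsymbol\Sigma^*=f(1)\mathbf I+O(r)$ is positive definite. Lemma 3 gives convergence to $\boldsymbol\Omega^*=(\boldsymbol\Sigma^*)^{-1}$. A Neumann expansion yields

$$
\Omega^*_{13}=\frac{f(r)^2-f(1)f(r^2)}{f(1)^3}+O(r^3)=\frac{f'(0)[f'(0)-f(1)]}{f(1)^3}\,r^2+o(r^2),
$$

which is nonzero for small $r>0$. □

Two further lemmas prepare for Theorem 3. Again $\mathbf X=\mathbf S-\boldsymbol\Sigma$. Put $v=\sqrt{L/n}$, so that $v\le p^{-\delta}$ in both parts of the theorem. Define

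$$
\mathcal G=\big\{\max(\|\mathbf X\|_{\max},\|\boldsymbol\Omega\mathbf X\|_{\max},\|\boldsymbol\Omega\mathbf X\boldsymbol\Omega\|_{\max})\le C_0v\big\}.
$$

By Bernstein's inequality and a union bound, $C_0=C_0(\kappa)$ can be chosen so that $P(\mathcal G^c)\le(pK)^{-2}$.

The first lemma shows that few sampling errors are nearly maximal. Its shift argument is akin to the stability analysis of perturbed maximizers in [8].

**Lemma 4.** *Let $\mathcal I$ be a fixed nonempty set of pairs $i\le j$, and put $M=\max_{e\in\mathcal I}|X_e|$. Let $0<u\le v$ and $y\in[-\infty,\infty)$. If $v$ is sufficiently small in terms of $\kappa$, then*

$$
\mathbb E\big[1_{\mathcal G}\,\#\{e\in\mathcal I:|X_e|\ge\max(M-2u,y-u)\}\big]\le2e^{C_1nuv}P(M>y+u),
$$

*where $C_1$ depends only on $\kappa$.*

**Proof.** Fix $e=(i,j)\in\mathcal I$ and a sign $\sigma$. Let $F$ be the event that $\mathcal G$ holds and $\sigma X_e\ge\max(M-2u,y-u)$. Multiply every observation by $\mathbf A=\mathbf I+t\mathbf e_i\mathbf e_j^\top\boldsymbol\Omega$, where $t=3\sigma u$ and the $\mathbf e_i$ are the coordinate vectors. On $\mathcal G$,

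$$
\|\mathbf A\mathbf S\mathbf A^\top-\mathbf S-t(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)\|_{\max}\le2C_0|t|v+t^2(\kappa+C_0v)\le u/3.
$$

This transformation therefore maps $F$ into the event $F_e$ that $M>y+u$ and that $e$ is the unique maximizer of the absolute error over $\mathcal I$.

The logarithm of the density ratio in this change of variables, including the Jacobian, is

$$
-n\log(1+t\Omega_{ij})+nt(\boldsymbol\Omega\mathbf S\boldsymbol\Omega)_{ij}+\tfrac12nt^2\Omega_{ii}(\boldsymbol\Omega\mathbf S\boldsymbol\Omega)_{jj}.
$$

Since $\boldsymbol\Omega\mathbf S\boldsymbol\Omega=\boldsymbol\Omega+\boldsymbol\Omega\mathbf X\boldsymbol\Omega$, this is at most $C_1nuv$ on $\mathcal G$. Hence $P(F)\le e^{C_1nuv}P(F_e)$. The events $F_e$ are disjoint, and summing over $e$ and $\sigma$ completes the proof. □

**Lemma 5.** *There is $C_2=C_2(\kappa,\beta,d)$ with the following property. Let $\boldsymbol\Omega\in\mathcal M(\kappa,\beta,d)$, and let $\mathbf C,\mathbf C'\succ0$ have inverses that agree outside $\mathcal B\times\mathcal B$. Suppose $\|\mathbf C-\boldsymbol\Sigma\|_{\max}\le\varepsilon$ and $C_2|\mathcal B|\varepsilon\le1$. Let $\mathcal D$ be the set of nodes within graph distance $C_2\log p$ of $\mathcal B$. Then, for $e\notin\mathcal D\times\mathcal D$,*

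$$
|(\mathbf C'-\mathbf C)_e|\le\theta\|\mathbf C'-\mathbf C\|_{\max},\qquad\theta=C_2\big(|\mathcal B|\varepsilon+p^{-1}1_{\{d>0\}}\big).
$$

**Proof.** We may assume that $\mathcal B$ and its complement $\mathcal R$ are nonempty. Write $\|\cdot\|_{\rm row}$ for the maximal absolute row sum. Constants $C$ depend only on $\kappa,\beta,d$.

The matrix $\mathbf U=\mathbf C_{\cdot\mathcal B}\mathbf C_{\mathcal{BB}}^{-1}$ and the conditional covariance of $\mathcal R$ given $\mathcal B$ depend only on the rows of $\mathbf C^{-1}$ indexed by $\mathcal R$. They are therefore the same for $\mathbf C'$, and

$$
\mathbf C'-\mathbf C=\mathbf U(\mathbf C'-\mathbf C)_{\mathcal{BB}}\mathbf U^\top.\tag{13}
$$

Let $\mathbf U^*=\boldsymbol\Sigma_{\cdot\mathcal B}\boldsymbol\Sigma_{\mathcal{BB}}^{-1}$. Its rows in $\mathcal B$ form the identity matrix, and its other rows form

$$
-\boldsymbol\Omega_{\mathcal{RR}}^{-1}\boldsymbol\Omega_{\mathcal{RB}}=-\kappa^{-1}\sum_{l\ge0}(\mathbf I-\boldsymbol\Omega_{\mathcal{RR}}/\kappa)^l\boldsymbol\Omega_{\mathcal{RB}}.
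$$

The $l$th term, including the factor $\kappa^{-1}$, has spectral norm at most $(1-\kappa^{-2})^l$. It vanishes between nodes at distance above $l+1$. As in [5], this gives $|U^*_{ij}|\le\kappa^2(1-\kappa^{-2})^{\operatorname{dist}(i,j)-1}$. Polynomial growth then implies $\|\mathbf U^*\|_{\rm row}\le C$. For large $C_2$, the rows outside $\mathcal D$ have absolute sum at most $1/p$, and they vanish if $d=0$.

Next, $\boldsymbol\Sigma_{\mathcal{BB}}^{-1}=\boldsymbol\Omega_{\mathcal B\cdot}\mathbf U^*$ has bounded row norm. So does $\mathbf C_{\mathcal{BB}}^{-1}$, because $|\mathcal B|\varepsilon\le1/C_2$. With $\mathbf E=\mathbf C-\boldsymbol\Sigma$,

$$
\mathbf U-\mathbf U^*=(\mathbf E_{\cdot\mathcal B}-\mathbf U^*\mathbf E_{\mathcal{BB}})\mathbf C_{\mathcal{BB}}^{-1},
$$

and so $\|\mathbf U-\mathbf U^*\|_{\rm row}\le C|\mathcal B|\varepsilon$. Inserting these row bounds in (13) proves the lemma. □

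**Proof of Theorem 3.** We may assume $m<p$. In part (i) this gives $K<p$, and hence $v\le2\varepsilon/c$. Put $u=2\varepsilon$ and choose $c\le1/2$ with $2cC_1\le\delta/4$. Then $u\le v$ and $e^{C_1nuv}\le p^{\delta/4}$. Set $y_k=-\infty$ in part (i) and $y_k=\lambda_k$ in part (ii).

*Construction.* Starting from $\mathcal B_K=\emptyset$, define the following for $k=K,\ldots,1$.

- $\mathcal D_k$ is the set of nodes within distance $C_2\log p$ of $\mathcal B_k$.
- $\mathcal I_k$ is the set of pairs $i\le j$ outside $\mathcal D_k\times\mathcal D_k$, and $M_k=\max_{e\in\mathcal I_k}|X_{k,e}|$, with $\max\emptyset=0$.
- $\mathcal N_k=\{e\in\mathcal I_k:|X_{k,e}|\ge\max(M_k-2u,y_k-u)\}$.
- $\mathcal B_{k-1}$ is the union of $\mathcal D_k$ and the endpoints of the pairs in $\mathcal N_k$.

The set $\mathcal I_k$ depends only on the studies after $k$. The construction does not involve $\mathbf T$, and in part (i) it does not involve the penalty parameters.

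In part (i), let $\mathcal H_k$ be the sure event and put $N=K$. In part (ii), let $\mathcal H_k=\{M_i\le\lambda_i+u\text{ for all }k<i\le K\}$ and put $N=1$. Write $\mathcal G_k$ for the event $\mathcal G$ in study $k$. Applying Lemma 4 conditionally on the later studies gives

$$
\mathbb E\sum_{k=1}^K1_{\mathcal H_k\cap\mathcal G_k}|\mathcal N_k|\le2p^{\delta/4}\sum_{k=1}^KP\big(\mathcal H_k\cap\{M_k>y_k+u\}\big)\le2Np^{\delta/4}.
$$

In part (ii) the last inequality holds because the events are disjoint. By Markov's inequality, with probability at least $1-3p^{-\delta/4}$, all $\mathcal G_k$ hold and

$$
\sum_{k=1}^K1_{\mathcal H_k}|\mathcal N_k|\le Np^{\delta/2}.
$$

We work on this event. Every node of $\mathcal B_k$ is within distance $C_2K\log p$ of an endpoint of a pair in some $\mathcal N_i$ with $i>k$. Hence, whenever $\mathcal H_k$ holds and $p$ is large,

$$
|\mathcal B_k|\le2\beta Np^{\delta/2}(1+C_2K\log p)^d\le mp^{-\delta/4}.\tag{14}
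$$

*Backward induction.* Suppose $\|\widehat{\boldsymbol\Sigma}_K-\boldsymbol\Sigma\|_{\max}\le\varepsilon$. We show for $k=K,\ldots,0$ that $\mathcal H_k$ holds and that $\widehat{\boldsymbol\Omega}_k=\widehat{\boldsymbol\Omega}_K$ outside $\mathcal B_k\times\mathcal B_k$. This is trivial for $k=K$. Assume it for some $k\ge1$.

For the lasso, (2) states that

$$
|(\widehat{\boldsymbol\Sigma}_k-\mathbf S_k)_e|\le\lambda_k,\quad\text{with equality if }\Delta_{k,e}\ne0.\tag{15}
$$

It follows that $\|\widehat{\boldsymbol\Sigma}_k-\widehat{\boldsymbol\Sigma}_K\|_{\max}\le\lambda_k+(C_0+1)v$. By (14) and $mv\le1$, we have $|\mathcal B_k|v\le p^{-\delta/4}$. For large $p$, Lemma 5 thus applies with $\theta\le1/4$ and $3(C_0+1)\theta v\le\varepsilon$. For every $e\in\mathcal I_k$ it gives

$$
|(\widehat{\boldsymbol\Sigma}_k-\boldsymbol\Sigma)_e|\le\varepsilon+\theta[\lambda_k+(C_0+1)v].\tag{16}
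$$

If $\lambda_k>2(C_0+1)v$, then $M_k<\lambda_k$, and (16) gives $|(\widehat{\boldsymbol\Sigma}_k-\mathbf S_k)_e|<\lambda_k$ on $\mathcal I_k$. By (15), no element of $\mathcal I_k$ changes at step $k$.

If $\lambda_k\le2(C_0+1)v$, the right side of (16) is at most $u$. Then (15) gives $M_k\le\lambda_k+u$. It also shows that every $e\in\mathcal I_k$ with $\Delta_{k,e}\ne0$ satisfies

$$
|X_{k,e}|\ge\lambda_k-u\ge M_k-2u,
$$

and so belongs to $\mathcal N_k$.

In both cases $\mathcal H_{k-1}$ holds, and $\boldsymbol\Delta_k$ vanishes outside $\mathcal B_{k-1}\times\mathcal B_{k-1}$. This completes the induction. At $k=0$ we obtain $\widehat{\boldsymbol\Omega}_K=\mathbf T$ outside $\mathcal B_0\times\mathcal B_0$, and $|\mathcal B_0|\le m$ by (14). □

**Proof of Corollary 2.** If $\|\widehat{\boldsymbol\Omega}_K-\boldsymbol\Omega\|_2\le\varepsilon/(2\kappa^2)$, then $\|\widehat{\boldsymbol\Sigma}_K\|_2\le2\kappa$, and hence $\|\widehat{\boldsymbol\Sigma}_K-\boldsymbol\Sigma\|_2\le\varepsilon$. By (3), all but at most $m$ rows of $\mathbf T-\boldsymbol\Omega$ are rows of $\widehat{\boldsymbol\Omega}_K-\boldsymbol\Omega$. This contradicts the hypothesis of (i).

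For (ii), a row of $\widehat{\boldsymbol\Omega}_K$ that equals that of a diagonal target is zero off the diagonal. The same row of $\widehat{\boldsymbol\Sigma}_K$ is then zero off the diagonal too, and the claim follows from (3). □
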